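# Popular Fairness from One Inequality: A Short Proof for Randomized Outcome Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A group-fair classifier is *popular* if a prescribed fraction of individuals do at least as well under it as under the classifier it replaces. The main theorem of Estornell, Das, Juba, and Vorobeychik (2023) says that the smallest shift making a randomized fair classifier popular, while keeping it fair, can be found in cubic time. Their proof combines an exchange argument with a case analysis of an iterative repair procedure. We replace both by one inequality, which treats all norms together and also covers scarce resource allocation. This proves the theorem, with both of its running time bounds, for the optimization program as they display it. If the shifted scores are also constrained to lie in $[0,1]$, we show that the theorem's optimality claim is false. That variant is NP-hard for the $\ell_1$ and $\ell_2$ norms, and a different cubic time algorithm solves it for $\ell_\infty$.

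## 1 Introduction

Replacing a conventional classifier by a group-fair one lowers some individuals' chances of being selected, and those individuals may resist the change. Estornell et al. (2023), henceforth EDJV, address this with *Direct Outcome Shift* (DOS). DOS perturbs the fair model's scores as little as possible, keeping it fair, so that at least $m$ individuals are no worse off than under the conventional model. There can be exponentially many ways to choose these individuals. The main theorem of EDJV (their Theorem 3.3) states that the problem is nevertheless solvable in polynomial time.

An example shows why. Suppose the four members of a group need shifts of at least $\langle -0.3, 0.1, 0.4, 0.6\rangle$ to be no worse off. We must satisfy three of them, with shifts that total $0.3$. Give everyone a common shift $t$, and raise each of the first three to their requirement if $t$ falls short of it. The total is correct at $t=-0.1$, which gives $\langle -0.1, 0.1, 0.4, -0.1\rangle$. We will show that this construction is always optimal, in every $\ell_q$ norm and against every other choice of whom to satisfy. A group's shift is therefore described by just one count and one level.

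We contribute the following.

1. We prove the theorem from one inequality (Lemma 3.2). It replaces both EDJV's exchange argument and their repair procedure (their Algorithm 4). The analysis of that procedure branches on the direction of unfairness, on whether the fairness constraint is tight, and on the norm. Our proof is contained in Sections 3.1 and 3.2.
2. We obtain their allocation result (their Theorem 3.4) from the same proof, along with a cubic bound that they state only for classification.
3. We settle an ambiguity in the statement. The theorem refers to their Program 5, whose shifts range over $[-1,1]^n$. Their surrounding text and repair procedure also require the shifted scores to lie in $[0,1]$. We prove the theorem for the displayed program. With the extra requirement, we prove the running time, refute optimality, and determine the complexity for each of the three norms.

**Related Work:** The problem, Algorithm 1, and the observation that fairness depends only on group totals are due to EDJV. We know of no proof of their theorem other than their own. A similar exchange argument justifies sorting in sparse projection onto the simplex (Kyrillidis et al. 2013).

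The tools behind our inequality are classical. Filling to a common level is water-filling, and subtracting a linear function to certify optimality is the Lagrangian argument of Everett (1963). For convex allocation problems it is well known that one solution can minimize many objectives at once (Veinott 1971; Schoot Uiterkamp, Gerards, and Hurink 2020), although this can fail for nonconvex ones (Schoot Uiterkamp 2023). Our observation is that in DOS the certificate for the level also decides whom to satisfy. We do not invoke any of these results.

## 2 Preliminaries

There are $n$ agents, divided into groups $G_0$ and $G_1$. Agent $i$ is selected with probability $a_i$ by a $\beta$-fair randomized classifier $f_F$, and with probability $b_i$ by a conventional one $f_C$. We call $d_i=b_i-a_i\in[-1,1]$ the agent's *gap*. A shift $\mathbf p$ produces scores $a_i+p_i$ and has *group totals* $s_g=\sum_{i\in G_g}p_i$.

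**Definition 2.1 ($\beta$-fairness).** *An additive efficacy metric that is independent of the labels has the form*
$$\mathcal M_g=\sum_{i\in G_g}\Big(c_1^{(g)}(a_i+p_i)+c_0^{(g)}(1-a_i-p_i)\Big)$$
*for constants $c_0^{(g)},c_1^{(g)}$. A shift is $\beta$-fair if $|\mathcal M_1-\mathcal M_0|\le\beta$.*

Positive rate (PR) fairness is the case $c_1^{(g)}=1/|G_g|$, $c_0^{(g)}=0$. Each $\mathcal M_g$ is affine in $s_g$. So fairness says that $(s_0,s_1)\in K$, for a set $K\subseteq\mathbb R^2$ defined by two linear inequalities.

**Definition 2.2 ($\gamma$-popularity).** *Agent $i$ is satisfied if $p_i\ge d_i$. A shift is $\gamma$-popular if it satisfies at least $m=\lceil\gamma n\rceil$ agents.*

In this notation, Program 5 of EDJV is
$$\min_{\mathbf p\in[-1,1]^n}\|\mathbf p\|_q\qquad\text{s.t.}\qquad (s_0,s_1)\in K,\qquad \big|\{i:p_i\ge d_i\}\big|\ge m. \tag{1}$$

If $\gamma=0$, the zero shift is optimal. Otherwise, replacing $\gamma$ by $m/n$ changes nothing, so we assume $m=\gamma n\ge1$. Running times are upper bounds on the number of arithmetic operations and comparisons.

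## 3 Solving DOS through Level Shifts

We first find the best shift for one group, given its total and the number of its members to be satisfied. We then combine the two groups.

### 3.1 Shifting a Single Group

Consider a group of $N$ agents with gaps $d_1\le\dots\le d_N$.

**Definition 3.1 (Level Shift).** *The level shift with count $r$ and level $t\in[-1,1]$ is*
$$\mathbf z=\big(\max(d_1,t),\dots,\max(d_r,t),\;t,\dots,t\big)\in[-1,1]^N.$$

This shift satisfies the first $r$ agents.

**Lemma 3.2.** *Let $\mathbf p\in[-1,1]^N$ satisfy a set $S$ of $r$ agents. Then some level shift $\mathbf z$ with count $r$ has the same total as $\mathbf p$, and has $\|\mathbf z\|_q\le\|\mathbf p\|_q$ for all $1\le q\le\infty$.*

*Proof.* At $t=-1$ the total of $\mathbf z$ is $\sum_{i\le r}d_i-(N-r)\le\sum_ip_i$. At $t=1$ it is $N\ge\sum_ip_i$. By continuity, some $t$ makes the totals equal.

For $q<\infty$, let $\psi(x)$ be $|x|^q$ minus a supporting line of this convex function at $t$. Then $\psi\ge0$, $\psi(t)=0$, and $\psi$ is nondecreasing on $[t,\infty)$. Hence
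$$\sum_i\psi(z_i)\;=\;\sum_{i\le r}\psi\big(\max(d_i,t)\big)\;\le\;\sum_{i\in S}\psi\big(\max(d_i,t)\big)\;\le\;\sum_i\psi(p_i).$$
The first inequality holds because $d_1,\dots,d_r$ are the $r$ smallest gaps. The second holds because each nonzero term on its left has $t<d_i\le p_i$.

Since the totals are equal, the line contributes the same amount to both ends. Thus $\|\mathbf z\|_q\le\|\mathbf p\|_q$. As $\mathbf z$ does not depend on $q$, letting $q\to\infty$ completes the proof. □

### 3.2 Randomized Classification

A *split* is a pair of integers $(r_0,r_1)$ with $r_0+r_1=m$ and $0\le r_g\le|G_g|$. EDJV's algorithm tries each split. (Their printed loop starts at $r_1=1$, but $r_1=0$ must also be included.)

> **Algorithm 1 (Randomized DOS, after EDJV).**
>
> 1. Order each group by increasing gap.
> 2. For each split, solve the program $P(r_0,r_1)$. This is Program (1) with its last constraint replaced by $p_i\ge d_i$ for the first $r_g$ agents of each $G_g$.
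> 3. Return the solution of least norm, or report infeasibility if there is none.

Let $T\ge n$ bound the time needed to solve one $P(r_0,r_1)$. This is a linear program for $q\in\{1,\infty\}$ and a convex quadratic program for $q=2$.

**Theorem 3.3 (EDJV).** *For any additive efficacy metric independent of the labels, and any $q\in\{1,2,\infty\}$, Algorithm 1 solves Program (1): it returns a $\beta$-fair, $\gamma$-popular shift of least norm whenever the program is feasible. It runs in time $O(\gamma nT)$, and can be implemented in time $O(mn+m^3)$, which is $O(\gamma n^3)$.*

*Proof.* **Correctness.** Every feasible point of a program $P(r_0,r_1)$ is feasible for (1). Conversely, let $\mathbf p$ be feasible for (1). Choose $m$ satisfied agents, say $r_g$ from $G_g$, and apply Lemma 3.2 in each group. The totals are unchanged, so the result is feasible for $P(r_0,r_1)$, and its norm is no larger.

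**Running time.** There are at most $m+1$ splits. Only the first $m$ places of each ordering are used, and these can be found in time $O(mn)$. This gives the bound $O(\gamma nT)$.

For the cubic bound, Lemma 3.2 lets us restrict $P(r_0,r_1)$ to level shifts with counts $r_0,r_1$. Index the agents within one group, and put $d_0=-1$. The level shifts with count $r$ are exactly the vectors
$$\big(\underbrace{t,\dots,t}_{j},\;d_{j+1},\dots,d_r,\;t,\dots,t\big),\qquad 0\le j\le r,\quad d_j\le t\le1.$$
Such a vector has total $(N-r+j)t+\sum_{j<i\le r}d_i$. For finite $q$, the $q$th power of its norm is $(N-r+j)|t|^q+\sum_{j<i\le r}|d_i|^q$. Its $\ell_\infty$ norm is the largest of $|t|,|d_{j+1}|,|d_r|$, omitting any that do not occur in the vector. Prefix sums supply all coefficients in constant time.

So each choice of a split and of $(j_0,j_1)$ leaves a linear or convex quadratic program of constant size in the two levels $(t_0,t_1)$. There are at most $(m+1)^3$ choices, and each takes constant time. □

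### 3.3 Randomized Resource Allocation

Now let $a_i$ and $b_i$ be the probabilities that agent $i$ receives one of $k$ resources. Program 8 of EDJV is Program (1) with the added budget constraint $\sum_i(a_i+p_i)\le k$.

**Theorem 3.4.** *Theorem 3.3, including its cubic bound, holds with the budget constraint.*

*Proof.* The budget is one more linear inequality in $(s_0,s_1)$. Include it in $K$. □

## 4 Constraining Scores to Be Probabilities

Program (1) does not force the shifted scores into $[0,1]$. Let *bounded DOS* be Program (1) with the added constraints
$$0\le a_i+p_i\le1\qquad\text{for all } i. \tag{2}$$
If the shift returned in Theorem 3.3 obeys (2), then it is also optimal for bounded DOS. In general, one can add (2) to each $P(r_0,r_1)$; we call this the *bounded version* of Algorithm 1. Our argument gives its running time as well.

**Proposition 4.1.** *For $q\in\{1,2,\infty\}$, the bounded version of Algorithm 1 can be implemented in time $O(\gamma n^3)$. Any shift it returns is $\beta$-fair and $\gamma$-popular and obeys (2). For classification with PR fairness, it always returns a shift.*

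*Proof.* Each subproblem confines $p_i$ to an interval $J_i$. For $i\in G_g$, replace $p_i$ by the point $z_i$ of $J_i$ nearest to $t_g$, where $t_g\in[-1,1]$ is chosen by continuity to preserve the group total. With $\psi$ as before, $\psi(z_i)\le\psi(p_i)$, so the norm does not increase.

The endpoints of the $J_i$ cut the range of each $t_g$ into $O(n)$ pieces. On a piece, each $z_i$ is constant or equals $t_g$, and the coefficients of the total and the norm take $O(n)$ time to compute. Each of the $O(n^2)$ pairs of pieces gives a program of constant size, so $T=O(n^2)$.

Any returned shift meets the constraints by construction. Under PR fairness, selecting everyone is feasible for every split. □

The output need not be optimal, however.

**Example 4.2 (Classification).** Take PR fairness, $\beta=0$, $n=10$, $m=9$, and the following scores.

| | $G_1$ | $G_0$ |
|---|---|---|
| $a_i$ | $\frac23,\ \frac23,\ \frac23,\ 0$ | $1,\ 1,\ 1,\ 0,\ 0,\ 0$ |
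| $b_i$ | $1,\ 1,\ 1,\ \frac25$ | $0,\ 0,\ 0,\ 0,\ 0,\ 0$ |
| $p_i'$ | $\frac13,\ \frac13,\ -\frac25,\ \frac25$ | $0,\ 0,\ 0,\ \frac13,\ \frac13,\ \frac13$ |

Both groups have rate $1/2$ under $f_F$. Every split has $r_1\ge3$, so the bounded algorithm raises the three agents with gap $1/3$ to score $1$. Both rates must then be at least $3/4$, so the last three agents of $G_0$ gain at least $3/2$ in total. The output therefore has
$$\|\mathbf p\|_1\ge\tfrac52,\qquad\|\mathbf p\|_2^2\ge\tfrac{13}{12},\qquad\|\mathbf p\|_\infty\ge\tfrac12.$$
The shift $\mathbf p'$ obeys (2), gives both groups rate $2/3$, and satisfies nine agents. It is strictly smaller in all three norms:
$$\|\mathbf p'\|_1=\tfrac{37}{15},\qquad\|\mathbf p'\|_2^2=\tfrac{197}{225},\qquad\|\mathbf p'\|_\infty=\tfrac25.$$

This example also locates the gap in the original argument. When exchanging two shifts would violate (2), EDJV's proof sketch transfers as much as the bounds allow. Under $\mathbf p'$, moving the fourth agent's entire score to the third leaves the latter at $2/3$, so neither is satisfied.

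**Example 4.3 (Allocation).** Take PR fairness, $\beta=0$, $k=2$, and $m=5$. Let $G_1$ have $a=\langle0.45,0.45,0.1\rangle$ and $b=\langle0.6,0.6,0.3\rangle$. Let $G_0$ have three agents with $a_i=1/3$ and $b_i=1/6$.

Every split has $r_1\ge2$. Each group must then receive at least $1.2$ resources, so the bounded algorithm reports infeasibility. Yet giving $G_1$ the scores $\langle0.6,0.1,0.3\rangle$ and leaving $G_0$ unchanged is feasible.

For two of the three norms, no other efficient algorithm can restore optimality unless P = NP.

**Theorem 4.4.**

*(a) For $q\in\{1,2\}$, bounded DOS is NP-hard, even for classification with PR fairness, $\beta=0$, and $\gamma=9/10$.*

*(b) For $q=\infty$, bounded DOS is solvable in time $O(n\log^2n+m^3)$, which is $O(\gamma n^3)$, with or without a budget.*

The proof appears in the Supplement. Section 3 does not depend on it.

## 5 Conclusion

DOS is tractable because fairness depends only on group totals, and a level shift is the cheapest way to satisfy a given number of agents with a given total. One supporting line proves this, for classification and allocation alike. The argument uses the fact that all shifts range over the same interval. Probability constraints give each agent a different interval, and exact optimization then becomes NP-hard for $\ell_1$ and $\ell_2$. A model designer who needs valid probabilities, exact optimality, and polynomial time can use $\ell_\infty$.

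## References

Estornell, A.; Das, S.; Juba, B.; and Vorobeychik, Y. 2023. Popularizing fairness: Group fairness and individual welfare. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 37. Numbering refers to the version with Supplement.

Everett, H. 1963. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3): 399–417.

Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum.

Kyrillidis, A.; Becker, S.; Cevher, V.; and Koch, C. 2013. Sparse projections onto the simplex. In *International Conference on Machine Learning*. arXiv:1206.1529.

Schoot Uiterkamp, M. H. H. 2023. Symmetric separable convex resource allocation problems with structured disjoint interval bound constraints. *arXiv preprint arXiv:2307.15459*.

Schoot Uiterkamp, M. H. H.; Gerards, M. E. T.; and Hurink, J. L. 2020. On a reduction for a class of resource allocation problems. *arXiv preprint arXiv:2008.11829*.

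Veinott, A. F. 1971. Least $d$-majorized network flows with inventory and statistical applications. *Management Science*, 17(9): 547–567.

## Supplement

## A Complexity of Bounded DOS

### A.1 Hardness for $q\in\{1,2\}$

*Proof of Theorem 4.4(a).* Partition asks whether $N$ given positive integers can be divided into two parts of equal sum. It is NP-complete (Karp 1972). After appending $N$ zeros, we may require each part to have $N$ elements. Subtracting the mean, scaling, and adding $1/2$ then gives rationals $b_1,\dots,b_{2N}\in[0.49,0.51]$ with mean $1/2$. The question becomes whether some $N$ of them sum to $N/2$.

Let $G_1$ consist of $2N$ agents with conventional scores $b_i$, and let $H$ be the harmonic mean of these scores. Define constants $\mu,c$ and fair scores $a_i$ as follows. The last column gives the resulting mean $\alpha$ of the $a_i$.

| $q$ | $\mu$ | $c$ | $a_i$ | $\alpha$ |
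|---|---|---|---|---|
| $1$ | $3$ | $3/2$ | $2b_i-3/4$ | $1/4$ |
| $2$ | $1$ | $5H/4$ | $(b_i+1-c/b_i)/2$ | $1/8$ |

Since $H/b_i\in[49/51,51/49]$, we have $0<a_i<0.3$ in both cases. Let $G_0$ consist of $8N$ agents with fair score $\alpha$ and conventional score $0$. The instance is computable in polynomial time, and $f_F$ is $0$-fair. Agents in $G_0$ are always satisfied, so $\gamma=9/10$ requires $N$ satisfied agents in $G_1$.

The parameters were chosen to give two properties.

1. For $i\in G_1$, the function $\phi_i(v)=|v-a_i|^q+\mu v$ is strictly increasing on $[0,1]$, and $\phi_i(b_i)-\phi_i(0)=c$. Indeed, this difference is $4b_i-2a_i$ for $q=1$, and $b_i(b_i+1-2a_i)$ for $q=2$.
2. The function $\Phi(V)=8N\,|V/(2N)-\alpha|^q-\mu V$ is uniquely minimized at $V=N/2$. Indeed, it equals $4|V-N/2|-3V$ for $q=1$, and $\frac2N(V-N/4)^2-V$ for $q=2$.

Take a feasible shift, and put $v_i=a_i+p_i$ and $V=\sum_{i\in G_1}v_i$. Let $S\subseteq G_1$ be a set of $N$ satisfied agents. Fairness forces the mean score in $G_0$ to be $V/(2N)$. Jensen's inequality on $G_0$, followed by the two properties, gives
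$$\|\mathbf p\|_q^q\;\ge\;\sum_{i\in G_1}\phi_i(v_i)+\Phi(V)\;\ge\;\sum_{i\in G_1}\phi_i(0)+Nc+\Phi(N/2)\;=:\;B.$$
Equality requires $v_i=b_i$ on $S$, $v_i=0$ on $G_1\setminus S$, and $V=N/2$. It therefore implies $\sum_{i\in S}b_i=N/2$.

Conversely, suppose an $N$-element set $S$ has this sum. Assign those scores in $G_1$, and the score $1/4$ throughout $G_0$. This is feasible and attains $B$. So the minimum of $\|\mathbf p\|_q^q$ is at most the rational number $B$ exactly when the Partition instance is solvable. □

### A.2 An Algorithm for $q=\infty$

*Proof of Theorem 4.4(b).* Call $\tau\in[0,1]$ *feasible* if some feasible shift has $\|\mathbf p\|_\infty\le\tau$. This property is monotone in $\tau$. If any $\tau$ is feasible, compactness gives a least one, $\tau^*$.

**Testing a value.** For a given $\tau$, each $p_i$ ranges from $l_i=\max(-a_i,-\tau)$ to $u_i=\min(1-a_i,\tau)$. Since $-a_i\le d_i\le1-a_i$, agent $i$ can be satisfied exactly when $d_i\le\tau$. Call such an agent *eligible*. Satisfying it raises its lower limit by $e_i=\max(d_i,-\tau)-l_i\ge0$.

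If we require a set $S$ of eligible agents to be satisfied, the attainable totals are exactly those with
$$\sum_{i\in G_g}l_i+\sum_{i\in S\cap G_g}e_i\;\le\;s_g\;\le\;\sum_{i\in G_g}u_i\qquad(g=0,1). \tag{3}$$
For each split, it is therefore best to choose the $r_g$ eligible agents of $G_g$ with the smallest $e_i$. We discard the split if there are too few, and otherwise check whether the rectangle (3) meets $K$. With sorting and prefix sums, this tests $\tau$ in time $O(n\log n)$.

**Finding the least value.** If $0$ is feasible or $1$ is infeasible, we are done. Otherwise, binary search over the numbers $0,1,a_i,1-a_i,|d_i|$ finds consecutive values $\tau^-<\tau^+$ with $\tau^*\in(\tau^-,\tau^+]$. This takes time $O(n\log^2n)$.

The eligible set is constant on $[\tau^-,\tau^+)$, and all of $l_i,u_i,e_i$ are affine on $[\tau^-,\tau^+]$. Each $e_i$ has slope $0$ or $1$, because $d_i\ge-a_i$. Divide the eligible agents into four lists by group and slope, and sort each list by $e_i$. These orders do not depend on $\tau$. So if $\tau^*<\tau^+$, some optimal $S$ is a union of four prefixes, one from each list, of total length $m$.

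There are $O(m^3)$ such unions. For each, minimize $\tau\in[\tau^-,\tau^+]$ subject to (3) and $(s_0,s_1)\in K$. Given prefix sums, this is a linear program of constant size in $(\tau,s_0,s_1)$, and any solution has a feasible $\tau$. Hence $\tau^*$ is the least of $\tau^+$ and these optimal values.

Finally, within each group, interpolate between the vectors of lower and upper limits to obtain a shift with the required total. □
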